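\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\bf The approximation threshold of stochastic absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the expected residual of stochastic absolute value equations can be minimized in polynomial time. Let $s$ bound the singular values of the mean matrix from below, and let $\sigma$ bound the noise in the matrix from below. We give an explicit number $\rho^*(s,\sigma)$ such that a damped rounding of a semidefinite program achieves every larger approximation ratio, while every smaller ratio is NP-hard to achieve. The number is finite exactly when $s>1$ or $\sigma>0$. Thus any fixed level of nondegenerate noise makes the problem approximable within a constant factor. In the other direction, two scenarios, each uniquely solvable in polynomial time, already exclude an approximation scheme unless $\mathrm P=\mathrm{NP}$. As $s^2+\sigma^2\to\infty$, the best relative error is asymptotic to $2/((8-\pi)(s^2+\sigma^2))$.
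\end{abstract}

\section{Introduction}

Let $A(\omega)\in\R^{n\times n}$ and $b(\omega)\in\R^n$ be square integrable random quantities. The stochastic absolute value equations (SAVE), introduced by Du, Sun, Niu and Zhang \cite{du}, ask for $x\in\R^n$ with
\begin{equation}\label{save}
A(\omega)x-|x|=b(\omega),
\end{equation}
where $|x|$ is taken componentwise. One vector rarely serves every $\omega$. Following the approach of Chen and Fukushima \cite{cf} to complementarity problems, \cite{du} therefore studies the expected residual minimization (ERM) problem
\begin{equation}\label{erm}
F^*=\min_{x\in\R^n}F(x),\qquad F(x)=E\|A(\omega)x-|x|-b(\omega)\|^2,
\end{equation}
together with its sample approximations and a smoothing gradient method. That method seeks a stationary point, and no bound on $F(x)/F^*$ is given.

The deterministic absolute value equation (AVE) is NP-hard \cite{man}, so its residual cannot be minimized within any factor unless $\mathrm P=\mathrm{NP}$. If all singular values of the matrix exceed $1$, the AVE has a unique solution \cite{mm}, which can be computed in polynomial time; see the survey \cite{survey}. Robust counterparts of the AVE are studied in \cite{lu}, and \cite{survey} lists the complexity of the AVE under uncertainty as a topic for research. With finitely many scenarios, \eqref{save} is an overdetermined generalized AVE. The recent methods in \cite{xie,xiao} apply to rectangular systems, but their global guarantees concern solvable ones, and \cite{xiao} expressly leaves the inconsistent case aside. We know of no earlier approximation guarantee for \eqref{erm}.

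This suggests two questions. Is \eqref{erm} easy when every realization of \eqref{save} is easy? And can the randomness help when the realizations are hard? We answer both by finding the exact approximation threshold $\rho^*(s,\sigma)$, for all values of a singular value bound $s$ and a noise level $\sigma$. Every ratio above $\rho^*$ is achieved in deterministic polynomial time (Theorem \ref{thm:alg}). Every ratio below it is NP-hard, even for two scenarios whose matrices have all singular values at least $s$ (Theorem \ref{thm:hard}). The threshold is given by three scalar inequalities (Definition \ref{def}), and
\[
\rho^*(s,0)\sim\frac1{s^2-1}\quad(s\downarrow1),\qquad
\rho^*(0,\sigma)\sim\frac{0.5467\ldots}{\sigma^2}\quad(\sigma\downarrow0),
\]
\[
\rho^*(s,\sigma)-1\sim\frac{2}{(8-\pi)(s^2+\sigma^2)}\quad(s^2+\sigma^2\to\infty).
\]

The method uses Shor's relaxation \cite{shor} and Gaussian rounding, which goes back to \cite{gw,nes}; scaled Gaussian roundings appear in \cite{cw,kns}. The hardness proof follows the reduction scheme of Guruswami, Raghavendra, Saket and Wu \cite{grsw} and of Bri\"et, Regev and Saket \cite{brs}, which is the closest earlier work. Two ingredients are new. The first is a sharp inequality showing that three scalar configurations control the rounding error (Lemma \ref{lem:key}). The second is a test that realizes all three at once (Lemma \ref{lem:block}). The random sign test of \cite{brs} realizes one of them, and by itself gives $1-2/\pi=0.363\ldots$ in place of $2/(8-\pi)=0.411\ldots$.

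Section 2 introduces the relaxation and the number $\rho^*$. Section 3 gives the rounding method, and Section 4 proves that it cannot be improved. In Section 5 we evaluate the threshold and give an example. Section 6 concludes the paper.

\section{Semidefinite programming formulation}

Put $\bar A=E[A(\omega)]$, $\bar b=E[b(\omega)]$ and $\Sigma=E[(A(\omega)-\bar A)^T(A(\omega)-\bar A)]$. Since the term $|x|$ is not random,
\begin{equation}\label{split}
F(x)=\|\bar Ax-|x|-\bar b\|^2+W(x),\qquad
W(x)=E\|(A(\omega)-\bar A)x-(b(\omega)-\bar b)\|^2 .
\end{equation}
Here $W$ is a nonnegative quadratic function with quadratic part $x^T\Sigma x$. We fix constants $s,\sigma\ge0$ and make the following assumption.

\begin{assum}\label{ass}
$\Sigma\succeq\sigma^2I$ and $E[A(\omega)^TA(\omega)]=\bar A^T\bar A+\Sigma\succeq(s^2+\sigma^2)I$.
\end{assum}

The assumption holds if $\Sigma\succeq\sigma^2I$ and the singular values of $\bar A$ are at least $s$. It also holds, with $\sigma=0$, if the singular values of every $A(\omega)$ are at least $s$. An instance is given by finitely many rational scenarios with rational probabilities, or simply by the rational first and second moments of $(A,b)$.

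We write $\EE$ for expectation over auxiliary randomness independent of $\omega$, and $\|Z\|_2^2=\EE\|Z\|^2$. Replacing $(x,|x|)$ by a pair of random vectors gives the relaxation
\begin{equation}\label{sdp}
\begin{array}{rl}
\min& G=\EE\,E\|A(\omega)X-Y-b(\omega)\|^2\\[2pt]
\text{s.t.}& \EE X_i^2=\EE Y_i^2,\quad \EE Y_i\ge|\EE X_i|,\quad i=1,\dots,n.
\end{array}
\end{equation}
This is a semidefinite program in the second moment matrix of $(1,X,Y)$, and its value is at most $F^*$. Only first and second moments matter, so we may take $(X,Y)$ jointly Gaussian. Write $X=\mu+\xi$ and $Y=m+\eta$ with $\xi,\eta$ centered, and put $r=\bar A\mu-m-\bar b$ and $w=\bar A\xi$. Then
\begin{equation}\label{Gsplit}
G=\|r\|^2+\|w-\eta\|_2^2+W(\mu)+\EE\,\xi^T\Sigma\xi .
\end{equation}
The constraints give $\|\eta_i\|_2\le\|\xi_i\|_2$. The second and fourth terms of \eqref{Gsplit} add up to $\EE E\|A(\omega)\xi-\eta\|^2$. Hence, with $\alpha=\max\{s-1,\sigma\}$,
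\begin{equation}\label{size}
\alpha\|\xi\|_2\le\sqrt G,\qquad \|w\|_2\le\sqrt G+\|\xi\|_2 .
\end{equation}

We now define the threshold. Throughout, $c=\sqrt{2/\pi}$.

\begin{definition}\label{def}
For $\rho>1$ and $t,\lambda\ge0$ with $K:=\rho-t^2-\lambda>0$, put $P=\rho/(\rho-1)$ and
\begin{align*}
\Psi_1&=P(1-ct)^2+(1-c^2)t^2,\\
\Psi_2&=Pc^2t^2+(1-c^2)t^2+\rho^2/K-\rho,\\
\Psi_3&=t^2+(\rho+t^2)^2/K-\rho.
\end{align*}
We call $\rho$ \emph{admissible} if some such pair $(t,\lambda)$ satisfies
\begin{equation}\label{adm}
\max\{\Psi_1,\Psi_2,\Psi_3\}\le\lambda s^2+(\rho-t^2)\sigma^2 .
\end{equation}
The infimum of the admissible numbers is denoted by $\rho^*(s,\sigma)$, with $\inf\emptyset=\infty$.
\end{definition}

\begin{lemma}\label{lem:adm}
We have $\rho^*(s,\sigma)<\infty$ if and only if $\alpha>0$. If $\rho$ is admissible, then the pair in \eqref{adm} can be chosen so that $t=0$ or $\Psi_1\ge\max\{\Psi_2,\Psi_3\}$.
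\end{lemma}

\begin{proof}
For $t=0$ and $\lambda=1$, condition \eqref{adm} reads $\rho/(\rho-1)\le s^2+\rho\sigma^2$. This holds for large $\rho$ if $\alpha>0$. If $\alpha=0$, the right side of \eqref{adm} is at most $\lambda$. But $\Psi_2\ge\rho\lambda/(\rho-\lambda)>\lambda$ when $\lambda>0$, and $\Psi_1>0$ always, so \eqref{adm} fails.

If $\Psi_1<\max\{\Psi_2,\Psi_3\}$, lower $t$ until equality holds or $t=0$. This lowers $\Psi_2$ and $\Psi_3$ and does not lower the right side of \eqref{adm}.
\end{proof}

\section{A damped rounding method}

We round a solution of \eqref{sdp} to $\mu+t\xi$: the mean is kept and the fluctuation is damped by the factor $t$. The analysis needs three facts about a standard normal variable $g$. For $u\ge0$ let
\[
\kappa(u)=\Pr(|g|\le u),\qquad M(u)=\EE|u+g| .
\]
Then $\kappa'=ce^{-u^2/2}$, $M=u\kappa+\kappa'$ and $M'=\kappa$.

\begin{lemma}\label{lem:gauss}
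Let $u\ge0$ and $\zeta=(1-\kappa^2)^{1/4}$. Then
\[
\text{\rm(a)}\ \ 0\le M-u\le c(1-\kappa),\qquad
\text{\rm(b)}\ \ M\ge c\,(1+\pi(1-\zeta)),\qquad
\text{\rm(c)}\ \ M^2-u^2\ge c^2(1-\kappa^2).
\]
\end{lemma}

\begin{proof}
(a) We have $M-u=(1-\kappa)\,\EE[g-u\mid g>u]$. The conditional density of $g-u$ is proportional to $e^{-v^2/2-uv}$ on $v>0$. Its mean decreases in $u$ and equals $c$ at $u=0$.

(b) A centered square has no more Gaussian measure than the centered disc of equal area. This gives P\'olya's inequality \cite{polya}, $1-\kappa^2\ge e^{-2u^2/\pi}$, and so $\zeta^3\ge e^{-u^2/2}$. The two sides of (b) agree at $0$, and the derivative of the right side is $\kappa e^{-u^2/2}\zeta^{-3}\le\kappa$.

(c) Let $f=\frac12[M^2-u^2-c^2(1-\kappa^2)]$. Then
\[
f'=M\kappa-u+c^2\kappa\kappa',\qquad
f''=\kappa^2-1+(1+c^2)\kappa'^2+(1-c^2)u\kappa\kappa'.
\]
Thus $f(0)=f'(0)=0$, $f''(0)=c^4+c^2-1>0$, and $f,f',f''$ vanish at infinity. Differentiating again and using $\kappa=u\kappa'\sum_{j\ge0}u^{2j}/(2j+1)!!$, we get
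\[
\frac{f'''}{u\kappa'^2}=2-4c^2+\sum_{j\ge1}\frac{2-2j(1-c^2)}{(2j+1)!!}\,u^{2j}.
\]
The coefficients have signs $-,+,+,-,-,\dots$. By Descartes' rule for power series, $f'''$ has at most two positive zeros. If $f$ had a positive zero, Rolle's theorem would give two positive zeros of $f'$, three of $f''$ and three of $f'''$. Hence $f>0$ on $(0,\infty)$.
\end{proof}

The next lemma bounds the rounding error in one coordinate. The numbers $\Psi_1,\Psi_2,\Psi_3$ are the values of $\Psi$ at $(u,h)=(0,0)$, $(0,1)$ and $(\infty,1)$.

\begin{lemma}\label{lem:key}
In the notation of Definition \ref{def}, let $t>0$ and $\Psi_1\ge\max\{\Psi_2,\Psi_3\}$. For $u\ge0$ and $0\le h\le1$ put $\delta=\sqrt{t^2u^2+1-h^2}-tM(u)$. Then
\[
\Psi(u,h):=P\delta^2+t^2(1+u^2-M^2)+\frac{(\rho h+t^2\kappa)^2}{K}-\rho h^2\le\Psi_1 .
\]
\end{lemma}

\begin{proof}
Put $\tau=ct$, $e^2=t^2(M^2-u^2)$, $Q=\rho^2/K-\rho$, $Z=\rho t^2/K$ and $Z'=t^4/K$. Then
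\[
\Psi=P\delta^2+t^2-e^2+Qh^2+2Zh\kappa+Z'\kappa^2,
\]
while $\Psi_2=t^2+Q+(P-1)\tau^2$ and $\Psi_3=t^2+Q+2Z+Z'$.

Suppose first that $\delta\le0$. Then $|\delta|\le t(M-u)$, so $\delta^2\le e^2$, and $\delta^2\le\tau^2(1-\kappa)$ by Lemma \ref{lem:gauss}(a). Hence
\[
\Psi\le t^2+Q+(1-\kappa)(P-1)\tau^2+\kappa(2Z+Z')=(1-\kappa)\Psi_2+\kappa\Psi_3\le\Psi_1 .
\]
From now on $\delta>0$. The inequality $\Psi_2\le\Psi_1$ says that $Q\le P(1-2\tau)$, so $\tau<1/2$. Put
\[
D=P(1-\tau)^2,\quad z=\frac{\delta}{1-\tau},\quad y=1-z^2,\quad
q=\frac{Qh^2+2Zh\kappa+(Z'+\tau^2)\kappa^2}{D}.
\]
By Lemma \ref{lem:gauss}(c), $\Psi-\Psi_1\le D(q-y)$. We prove $q\le y$ in three steps.

\smallskip\noindent\emph{Step 1: an upper bound for $q$.}
The inequality $\Psi_3\le\Psi_1$ says that
\begin{equation}\label{sumcoef}
Q+2Z+Z'+\tau^2\le D .
\end{equation}
In particular $q\le\max\{h^2,\kappa^2\}$. Let $\beta_1=Z/D$, $\beta_2=(Z'+\tau^2)/D$ and $\beta=\min\{\beta_1,1/4\}$. Since $\lambda\ge0$, we have $Z\le Q$ and $Z-Z'\ge t^2\ge\tau^2$. Thus $\beta_2\le\beta_1$ and $3\beta_1+\beta_2\le1$, which imply $\beta_2\le\beta$ and $\beta_1+\beta_2\le2\beta$. If $h\le\kappa$, then $0\le2h(\kappa-h)\le\kappa^2-h^2$, and \eqref{sumcoef} gives
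\begin{equation}\label{qbound}
q\le h^2+2\beta_1h(\kappa-h)+\beta_2(\kappa^2-h^2)\le h^2+\beta(\kappa^2+2h\kappa-3h^2).
\end{equation}
Next, $Q\le P$ is equivalent to $K\ge\rho-1$, so $Z\le Pt^2$. Together with $Z\le Q\le P(1-2\tau)$, this yields
\[
\beta\le\min\Big\{\frac14,\ \frac{\pi\tau^2}{2(1-\tau)^2},\ 4(1-2\tau)\Big\}.
\]
Let $\ell$ be the piecewise linear function with values $0,\frac14,\frac14,0$ at the nodes $0$, $0.28$, $0.47$, $0.5$. The second entry of the minimum is convex and is below $\frac14$ at $0.28$. The third is below $\frac14$ at $0.47$. Therefore $\beta\le\ell(\tau)\le\tau$.

\smallskip\noindent\emph{Step 2: a lower bound for $y$.}
The definition of $\delta$ gives $1-h^2=\delta^2+2\delta tM+e^2$. By Lemma \ref{lem:gauss}(b) and (c),
\[
1-h^2\ge(1-\tau)^2z^2+2\tau(1-\tau)z(1+\pi(1-\zeta))+\tau^2(1-\kappa^2).
\]
At $z=1$ the right side is at least $1$, because $\kappa^2\le4(1-\zeta)$ and $\tau<1/2$. So $z\le1$ and $y\ge0$. Subtracting $z^2$ from both sides, we obtain
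\begin{equation}\label{ybound}
y-h^2\ge\tau(1-\tau)H-\tau^2(\kappa^2-y),\qquad H=2z(1-z)+2\pi z(1-\zeta).
\end{equation}
For fixed $\kappa$, regard $H$ as a function of $y\in[0,1]$ through $z=\sqrt{1-y}$. It is nonnegative and concave. We claim that
\begin{equation}\label{Hbound}
H\ge y+\tfrac\pi2\kappa^2\quad(0\le y\le\tfrac35\kappa^2),\qquad
H\ge5.4(\kappa^2-y)\quad(\tfrac35\kappa^2\le y\le\kappa^2).
\end{equation}
In the first range $z^2\ge\frac25+\frac35\zeta^4$, so $z\ge\frac25+\frac35\zeta^2$. Hence
\begin{align*}
H-y-\tfrac\pi2\kappa^2&=2\pi z(1-\zeta)-\tfrac\pi2(1-\zeta^4)-(1-z)^2\\
&\ge(1-\zeta)^2\Big[\tfrac{\pi}{10}(3-2\zeta+5\zeta^2)-\tfrac9{25}(1+\zeta)^2\Big].
\end{align*}
As $\pi>3$, the bracket exceeds $0.54-1.32\zeta+1.14\zeta^2$, which has negative discriminant. This proves the first bound. Since $\frac35+\frac\pi2>5.4\cdot\frac25$, the second bound holds at $y=\frac35\kappa^2$. It also holds at $y=\kappa^2$, and so it holds in between by concavity.

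\smallskip\noindent\emph{Step 3: comparison.}
Let
\[
\gamma(\tau)=\frac{\pi\tau}{2}-\frac{\tau^2}{1-\tau},\qquad
\Lambda(\tau)=5.4\,\tau(1-\tau)-\tau^2 .
\]
The functions $\gamma$ and $\Lambda/(1+\Lambda)$ are concave and nonnegative on $[0,\frac12]$. Moreover $\gamma(0.28)>0.33$, $\gamma(0.47)>0.32$, $\Lambda(0.28)>1.01$ and $\Lambda(0.47)>1.12$. Comparing with $\ell$ at its nodes gives
\begin{equation}\label{nodes}
\gamma\ge\tfrac54\ell\ge\tfrac54\beta,\qquad \frac{\Lambda}{1+\Lambda}\ge2\ell\ge2\beta .
\end{equation}

If $y\ge\kappa^2$, then \eqref{ybound} gives $y\ge h^2$, so $y\ge\max\{h^2,\kappa^2\}\ge q$.

If $y\le\frac35\kappa^2$, then \eqref{ybound} and \eqref{Hbound} give $y\ge h^2/(1-\tau)+\gamma\kappa^2$. In particular $h\le\kappa$. Using $2h\kappa\le4h^2+\kappa^2/4$ in \eqref{qbound}, we get $q\le(1+\beta)h^2+\frac54\beta\kappa^2$. This is at most $y$, by $\beta\le\tau$ and \eqref{nodes}.

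If $\frac35\kappa^2\le y\le\kappa^2$, then \eqref{ybound} and \eqref{Hbound} give $y-h^2\ge\Lambda(\kappa^2-y)$. Again $h\le\kappa$, and \eqref{nodes} and \eqref{qbound} give
\[
y\ge h^2+\frac{\Lambda}{1+\Lambda}(\kappa^2-h^2)\ge h^2+2\beta(\kappa^2-h^2)\ge q.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:round}
Let Assumption \ref{ass} hold, let $\rho$ be admissible, and choose $(t,\lambda)$ as in Lemma \ref{lem:adm}. Then every Gaussian feasible point of \eqref{sdp} satisfies $\EE F(\mu+t\xi)\le\rho\,G$.
\end{theorem}

\begin{proof}
Let $\hat x=\mu+t\xi$ and $a_i=\|\xi_i\|_2$, and put
\[
T_i=\EE(\bar A\hat x-|\hat x|-\bar b)_i^2+\lambda\|w_i\|_2^2-\rho\big(r_i^2+\|w_i-\eta_i\|_2^2\big).
\]
We first show that $T_i\le a_i^2\max_j\Psi_j$. If $a_i=0$, then $\eta_i=0$ and $m_i=|\mu_i|$, so $T_i=(1-\rho)r_i^2-K\|w_i\|_2^2\le0$.

Let $a_i>0$ and $t>0$, and put $h=\|\eta_i\|_2/a_i$ and $u=|\mu_i|/(ta_i)$. By the constraints of \eqref{sdp}, $m_i-\EE|\hat x_i|=a_i\delta$, with $\delta$ as in Lemma \ref{lem:key}. Gaussian integration by parts gives
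\[
\big|\EE(w_i|\hat x_i|)\big|=t\kappa(u)\,|\EE(w_i\xi_i)|\le t\kappa a_i\|w_i\|_2 .
\]
The $i$th residual is $r_i+m_i+tw_i-|\hat x_i|$. Therefore
\begin{align*}
T_i\le{}&(r_i+a_i\delta)^2-\rho r_i^2+a_i^2t^2(1+u^2-M^2)\\
&-K\|w_i\|_2^2+2a_i(\rho h+t^2\kappa)\|w_i\|_2-\rho a_i^2h^2 .
\end{align*}
Maximizing over $r_i$ and $\|w_i\|_2$ gives $T_i\le a_i^2\Psi(u,h)\le a_i^2\Psi_1$. If $t=0$, the same computation and $(m_i-|\mu_i|)^2\le a_i^2(1-h^2)$ give $T_i\le a_i^2[(1-h^2)\Psi_1+h^2\Psi_2]$.

Now let $\nu=\EE\,\xi^T\Sigma\xi$, so that $\EE W(\hat x)=W(\mu)+t^2\nu$. By \eqref{split}, \eqref{Gsplit} and Assumption \ref{ass},
\begin{align*}
\EE F(\hat x)-\rho G&=\sum_iT_i-\lambda(\|w\|_2^2+\nu)-K\nu-(\rho-1)W(\mu)\\
&\le\|\xi\|_2^2\Big[\max_j\Psi_j-\lambda(s^2+\sigma^2)-K\sigma^2\Big].
\end{align*}
The bracket is nonpositive by \eqref{adm}.
\end{proof}

To obtain a deterministic method, we replace the Gaussian vector by one with limited independence. For fixed $k$, a uniform sample space of $nk$ unbiased, $k$-wise independent signs can be listed in polynomial time \cite{abi}.

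\medskip\noindent\textbf{Algorithm 1} (Damped rounding method).
\begin{description}
\item[Step 0] Given $\rho>\rho^*(s,\sigma)$, fix an admissible $\rho_0<\rho$ and a pair $(t,\lambda)$ for $\rho_0$ as in Lemma \ref{lem:adm}. Choose an integer $k\ge2$ and a tolerance $\varepsilon>0$.
\item[Step 1] Find a feasible point of \eqref{sdp} with $G\le F^*+\varepsilon$, and factor $\EE\,\xi\xi^T=BB^T$.
\item[Step 2] For each point $(\epsilon_{jl})$ of the sample space, put $g'_j=k^{-1/2}\sum_{l=1}^k\epsilon_{jl}$ and evaluate $F(\mu+tBg')$.
\item[Step 3] Minimize $F$ over an orthant containing the best point of Step 2, and return a minimizer.
\end{description}

\begin{theorem}\label{thm:alg}
Fix $s,\sigma\ge0$ and $\rho>\rho^*(s,\sigma)$. With suitable $k$ and $\varepsilon$, Algorithm 1 runs in deterministic polynomial time and returns $x$ with $F(x)\le\rho F^*$ on every instance satisfying Assumption \ref{ass}.
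\end{theorem}

\begin{proof}
By Lemma \ref{lem:adm}, $\alpha>0$. As in \eqref{size}, $\sqrt{F(x)}\ge\alpha\|x\|-\sqrt{F(0)}$. So we may add to \eqref{sdp} a trace bound of polynomial bit size that keeps the minimizers of $F$ feasible. A relative interior point is given by $Y=|X|$, with independent $X_i$ uniform on $\{0,\pm1\}$. The ellipsoid method \cite{gls} therefore performs Step 1 in time polynomial in the input size and $\log(1/\varepsilon)$.

Consider the projection of $g'$ onto a subspace of dimension at most two, in orthonormal coordinates. Its moments of order at most $k$ are the same as for fully independent signs, and all its coefficients are at most $k^{-1/2}$ in absolute value. Hence every fixed moment tends to the standard Gaussian moment as $k\to\infty$, uniformly in $n$ and in the subspace. By the method of moments, the projection is within quadratic Wasserstein distance $\theta_k$ of a standard Gaussian vector, where $\theta_k\to0$ depends only on $k$.

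The $i$th component of $\bar Ax-|x|-\bar b$ at $x=\mu+tBg'$ is a function of one such projection, with Lipschitz constant $t(\|w_i\|_2+\|\xi_i\|_2)$. The mean of $W$ depends only on first and second moments. By Theorem \ref{thm:round}, the triangle inequality and \eqref{size},
\[
\sqrt{\EE F(\mu+tBg')}\le\sqrt{\rho_0G}+\theta_kt(\|w\|_2+\|\xi\|_2)
\le\big(\sqrt{\rho_0}+\theta_kt(1+2/\alpha)\big)\sqrt G .
\]
For a large constant $k$, the right side is $\sqrt{\rho_1G}$ with $\rho_1<\rho$. Computing the points of Step 2 to polynomially many bits, we find one with $F\le\rho_1F^*+(\rho_1+1)\varepsilon$.

On each orthant, minimizing $F$ is a convex quadratic program. It can be solved exactly in polynomial time, and its value is a rational number of polynomial bit size \cite{ktk}. Thus there is $\varepsilon_0>0$ of polynomial bit size such that every orthant minimum is $0$ or at least $\varepsilon_0$. Take $(\rho_1+1)\varepsilon<\min\{1,\rho-\rho_1\}\varepsilon_0$. If $F^*=0$, then Step 3 returns a point with $F(x)=0$. Otherwise $F^*\ge\varepsilon_0$, and $F(x)\le\rho F^*$.
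\end{proof}

\section{Hardness of approximation}

In this section $1<\rho<\rho^*(s,\sigma)$, where $\rho^*$ may be infinite. We first turn the failure of \eqref{adm} into the parameters of a hard instance. For real $r_1,r_2,w_2,w_3$ and $w_1=0$, let
\[
\begin{array}{ll}
N_1(t)=(1+r_1-ct)^2+(1-c^2)t^2,& L_1=r_1^2,\\[2pt]
N_2(t)=(r_2-ct)^2+(1-c^2)t^2+w_2^2t^2,\quad& L_2=r_2^2+(w_2-1)^2,\\[2pt]
N_3(t)=(w_3+1)^2t^2,& L_3=(w_3-1)^2.
\end{array}
\]
Completing squares shows that, whenever $K>0$,
\begin{equation}\label{dual}
\Psi_j(t,\lambda)=\max_{r,w}\,\{N_j(t)+\lambda w_j^2-\rho L_j\},\qquad j=1,2,3.
\end{equation}

\begin{lemma}\label{lem:par}
There are $r_1,r_2,w_2,w_3$ and a probability vector $(p_1,p_2,p_3)$ with $p_1>0$ such that $\sum_jp_jw_j^2\ge s^2$ and $\min_{t\ge0}N(t)>\rho L$, where
\[
N(t)=\sum_jp_jN_j(t)+\sigma^2t^2,\qquad L=\sum_jp_jL_j+\sigma^2 .
\]
\end{lemma}

\begin{proof}
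Since $\rho$ is not admissible, $\Phi=\max_j\Psi_j-\lambda s^2-(\rho-t^2)\sigma^2$ is positive on the bounded set $\{t,\lambda\ge0,\ K>0\}$. It tends to infinity as $K\to0$, so it has a minimizer $(t_0,\lambda_0)$. By the first order conditions, there is a probability vector $p$, supported on the indices attaining the maximum, such that the gradient of $\sum_jp_j\Psi_j-\lambda s^2+\sigma^2t^2$ at $(t_0,\lambda_0)$ is nonnegative and complementary to $(t_0,\lambda_0)$.

Choose $r,w$ attaining \eqref{dual} at this point. The function $N_j(t)+\lambda w_j^2-\rho L_j$ touches $\Psi_j$ from below there, so the two have the same gradient. Thus
\[
\sum_jp_jw_j^2\ge s^2,\quad \lambda_0\Big(\sum_jp_jw_j^2-s^2\Big)=0,\quad N'(t_0)\ge0,\quad t_0N'(t_0)=0.
\]
As $N$ is convex, $t_0$ minimizes it on $[0,\infty)$, and $N(t_0)-\rho L=\Phi(t_0,\lambda_0)>0$. Finally, $p_1=0$ would give $N(0)=p_2r_2^2\le L$, which is impossible.
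\end{proof}

Next we build a block whose residual is small at the unit vectors $e_i$, and large at every vector that is long or has only small entries.

\begin{lemma}\label{lem:block}
There are positive constants $L',N',C,\theta$ with $N'>\rho L'$ and the following property. For every $k$ there are rational numbers $\hat s\ge s$ and $\hat\sigma\ge\sigma$, a rational orthogonal matrix $U$, a rational matrix $B$ with $k$ columns, and rational vectors $x^0,d$, such that
\[
f(a)=\big\|\hat sUBa+d-|x^0+Ba|\big\|^2+\hat\sigma^2\|Ba\|^2
\]
satisfies $f(e_i)\le L'$ for all $i$, and $f(a)\ge N'$ whenever $\|a\|\ge C$ or $\|a\|_\infty\le\theta$.
\end{lemma}

\begin{proof}
Take the data of Lemma \ref{lem:par}, and choose $L'>L$ and $N'<\min_{t\ge0}N(t)$ with $N'>\rho L'$. Let $\epsilon_i$ be independent unbiased signs. Let $\chi_i$ be independent, equal to $\sqrt{(1-q)/q}$ with probability $q$ and to $-\sqrt{q/(1-q)}$ otherwise. All these variables have mean $0$ and variance $1$. With $S_1=\sum_ia_i\epsilon_i$, $S_2=S_3=\sum_ia_i\chi_i$ and $T>0$, define
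\begin{align*}
f_0(a)={}&p_1\EE(1+r_1-|S_1|)^2+p_2\EE(w_2S_2+r_2-|S_2|)^2\\
&+p_3\EE(w_3S_3+T-|S_3-T|)^2+\sigma^2\|a\|^2 .
\end{align*}
We choose $C,T,q,\theta$ in this order, independently of $k$.

First, $\sqrt{f_0(a)}\ge\sqrt{p_1}(\|a\|-|1+r_1|)$. Choose $C$ so that this bound exceeds $\sqrt{N'}$ at $\|a\|=C$.

Second, replace each $S_j$ by $tg$, where $t=\|a\|$ and $g$ is standard normal. The first two expectations become $N_1(t)$ and $N_2(t)$. The third tends to $N_3(t)$ as $T\to\infty$, uniformly for $t\le C$. Fix $T$ so that this Gaussian version of $f_0$ exceeds $N'$ on $[0,C]$.

Third, $|\chi_i-T|=\chi_i+T-2\min\{\chi_i,T\}$, and $\|\min\{\chi_i,T\}\|_2\to0$ as $q\to0$. The same holds with $0$ in place of $T$. Hence $f_0(e_i)\to L$, and we fix $q$ with $f_0(e_i)<L'$.

Fourth, suppose that $\|a\|\to t\le C$ and $\|a\|_\infty\to0$, with $k$ allowed to vary. By the central limit theorem, $S_j\to tg$ in distribution. The fourth moments stay bounded, so $f_0(a)$ tends to its Gaussian version. By compactness of $[0,C]$, there is $\theta>0$ such that the infimum of $f_0$ over $\|a\|\le C$, $\|a\|_\infty\le\theta$ exceeds $N'$.

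It remains to write $f_0$ in the required form. Use one coordinate for each pair $(j,o)$, where $o$ is an outcome of the variables defining $S_j$, and let $\pi_{jo}=\sqrt{p_j\Pr(o)}$. Put
\[
(Ba)_{jo}=\pi_{jo}S_j(o),\qquad (B'a)_{jo}=\pi_{jo}w_jS_j(o).
\]
For $j=1,2,3$, let $x^0_{jo}$ be $\pi_{jo}$ times $0,0,-T$, and let $d_{jo}$ be $\pi_{jo}$ times $1+r_1,r_2,T$, respectively. Then $\|Ba\|=\|a\|$ and $\|B'a\|=\hat s\|a\|$, where $\hat s=(\sum_jp_jw_j^2)^{1/2}\ge s$. So $B'=\hat sUB$ for some orthogonal $U$, and $f=f_0$ when $\hat\sigma=\sigma$.

Rational orthogonal matrices are dense in the orthogonal group, since each orthogonal matrix is a product of reflections. Replace all data by nearby rational data, rounding $\hat s$ and $\hat\sigma$ upward. This changes $\sqrt{f(a)}$ by at most $\varepsilon(1+\|a\|)$, with $\varepsilon$ as small as we please. The inequalities above are strict, and $\sqrt{f_0}$ has a linearly growing lower bound, so the conclusions persist.
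\end{proof}

We use the following hardness result for Smooth Label Cover \cite{grsw}, in the form of \cite[Theorem 2.1]{brs}. An instance consists of a regular graph with vertex set $V$, and maps $\pi_{ev},\pi_{ev'}:[k]\to[k']$ for each edge $e=vv'$. A labeling $l:V\to[k]$ satisfies $e$ if $\pi_{ev}(l(v))=\pi_{ev'}(l(v'))$. For all $\zeta,\gamma>0$ there are constants $k,k'$, and a constant $\Delta$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than a fraction $\zeta$ of them. The instances have three further properties:
\begin{itemize}
\item[(i)] for each $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;
\item[(ii)] every fibre of every $\pi_{ev}$ has at most $\Delta$ elements;
\item[(iii)] a set containing a fraction $\varepsilon$ of the vertices spans at least a fraction $\varepsilon^2/2$ of the edges.
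\end{itemize}
The next lemma is implicit in \cite[Section 3]{brs}, and we reproduce the argument given there.

\begin{lemma}\label{lem:lc}
For all $C,\theta,\varepsilon>0$ there is $k$ such that, given a finite set $V$ and a rational subspace $\mathcal W\subseteq(\R^k)^V$, it is NP-hard to distinguish the following cases.

{\rm Yes:} there is $a\in\mathcal W$ with $a_v\in\{e_1,\dots,e_k\}$ for every $v$.

{\rm No:} for every $a\in\mathcal W$, fewer than $\varepsilon|V|$ vertices satisfy both $\|a_v\|\le C$ and $\|a_v\|_\infty\ge\theta$.
\end{lemma}

\begin{proof}
Take $\zeta=\varepsilon^2\theta^4/(64C^4)$, and define $\mathcal W$ by
\[
\sum_{i:\,\pi_{ev}(i)=j}a_v(i)=\sum_{i:\,\pi_{ev'}(i)=j}a_{v'}(i)
\qquad\text{for all edges }e=vv'\text{ and all }j .
\]
A labeling that satisfies all edges gives the Yes case. Conversely, suppose that the No case fails for some $a$, and let $V_0$ be the set of vertices it counts. For $v\in V_0$ put
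\[
I_v=\{i:|a_v(i)|\ge\theta/2\},\qquad J_v=\{i:|a_v(i)|\ge\theta/(4\Delta)\}.
\]
Then $|I_v|\le4C^2/\theta^2$ and $|J_v|\le16\Delta^2C^2/\theta^2$. By (i) and (iii), if $\gamma$ is small enough, at least a fraction $\varepsilon^2/4$ of all edges $e=vv'$ lie within $V_0$ and have $\pi_{ev}$ injective on $J_v$ and $\pi_{ev'}$ injective on $J_{v'}$.

For such an edge, take $i$ with $|a_v(i)|\ge\theta$. By (ii), the sum of $a_v$ over the fibre of $i$ is at least $3\theta/4$ in absolute value. The matching fibre at $v'$ has the same sum and at most one element of $J_{v'}$, so it meets $I_{v'}$. Independent uniform labels from the sets $I_v$ thus satisfy an expected fraction at least $(\varepsilon^2/4)(\theta^2/(4C^2))^2=\zeta$ of the edges.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $s,\sigma\ge0$ and $1<\rho<\rho^*(s,\sigma)$. It is NP-hard to approximate $F^*$ within the factor $\rho$ on instances satisfying Assumption \ref{ass}. This holds even if there are two equally likely scenarios, $\bar A$ is $\hat s$ times an orthogonal matrix with $\hat s\ge s$, and the singular values of both scenario matrices are at least $\sqrt{s^2+\sigma^2}$.
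\end{theorem}

\begin{proof}
Take $L',N',C,\theta$ from Lemma \ref{lem:block}, and $\varepsilon>0$ with $(1-\varepsilon)N'>\rho L'$. Take $k$ and an instance $(V,\mathcal W)$ from Lemma \ref{lem:lc}. The block of Lemma \ref{lem:block} for this $k$ has constant size. We use one block for each vertex in two copies of $V$. Let $\mathbf U,\mathbf B$ be the resulting block diagonal matrices, and $\mathbf x^0,\mathbf d$ the stacked vectors.

Let $\mathcal H=\mathbf B(\mathcal W\oplus\mathcal W)$, and let $\Pi$ be the orthogonal projector onto $\mathcal H^\perp$. It is rational and computable in polynomial time. The map $J(x',x'')=(x'',-x')$ between the two copies is orthogonal and skew-symmetric, and it commutes with $\Pi$. For a positive integer $\Gamma$, put $R=\hat\sigma I+\Gamma\Pi$ and
\[
A(\omega)=\mathbf U(\hat sI+\omega JR),\qquad b(\omega)=A(\omega)\mathbf x^0-\mathbf d,
\]
where $\omega=\pm1$ with equal probabilities. Since $JR$ is skew-symmetric,
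\[
\bar A=\hat s\mathbf U,\qquad \Sigma=R^2\succeq\sigma^2I,\qquad A(\omega)^TA(\omega)=\hat s^2I+R^2 .
\]
So the instance has all the stated properties.

Every $x$ can be written as $\mathbf x^0+\mathbf Ba+z$ with $a\in\mathcal W\oplus\mathcal W$ and $z\perp\mathcal H$. By \eqref{split},
\[
F(x)=\big\|\hat s\mathbf U(x-\mathbf x^0)+\mathbf d-|x|\big\|^2+\hat\sigma^2\|\mathbf Ba\|^2+(\hat\sigma+\Gamma)^2\|z\|^2 .
\]
In particular $F(x-z)=\sum_vf(a_v)$, where the sum runs over both copies of $V$. In the Yes case this gives $F^*\le2|V|L'$. In the No case it gives $F(x-z)\ge2|V|(1-\varepsilon)N'$ for all $x$. Moreover,
\[
\sqrt{F(x-z)}\le\sqrt{F(x)}+(\hat s+1)\|z\|\le\Big(1+\frac{\hat s+1}{\Gamma}\Big)\sqrt{F(x)} .
\]
For a large constant $\Gamma$, the No case therefore has $F^*>\rho\cdot2|V|L'$.
\end{proof}

\noindent{\bf Remark.} For $s>1$, both scenarios of these instances, and also the expected value equation $\bar Ax-|x|=\bar b$, are uniquely solvable in polynomial time. For $s=1$ their solvability can still be decided in polynomial time, because the equivalent bilinear program of \cite{mm,du} is convex. Yet $\rho^*(1,0)=\infty$, so the ERM problem then has no constant factor approximation unless $\mathrm P=\mathrm{NP}$.

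\section{Values of the threshold}

Theorems \ref{thm:alg} and \ref{thm:hard} identify $\rho^*$ as the approximation threshold. We now evaluate it in the three limiting regimes stated in Section 1.

\begin{theorem}\label{thm:val}
{\rm(a)} For every $s>1$,
\[
\frac{s^2}{s^2-1}-\frac{2}{\pi(s^2+3)}\le\rho^*(s,0)\le\frac{s^2}{s^2-1}.
\]
In particular, $\rho^*(s,0)>1$.

{\rm(b)} As $\sigma\downarrow0$, $\ \sigma^2\rho^*(0,\sigma)\to4/(c+\sqrt{3+c^2})^2=0.5467\ldots$.

{\rm(c)} As $s^2+\sigma^2\to\infty$, $\ (s^2+\sigma^2)(\rho^*(s,\sigma)-1)\to2/(8-\pi)$.
\end{theorem}

\begin{proof}
(a) The upper bound comes from $t=0$, $\lambda=1$. For the lower bound, use \eqref{dual} with $r_1=s^2-1$ and $w_3=s^2$, and average the inequalities \eqref{adm} for $\Psi_1$ and $\Psi_3$ with weights $1-s^{-2}$ and $s^{-2}$. The terms in $\lambda$ cancel, and
\[
\rho(s^2-1)^2\ge s^2(s^2-1)-2c(s^2-1)t+(s^2+3)t^2 .
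\]
Minimizing over $t$ gives the bound.

(b) Always $\Psi_1\ge1-2ct+t^2$ and $\Psi_3\ge4\rho t^2/(\rho-t^2)\ge4t^2$. The larger of $1-2ct+t^2$ and $4t^2$ is least where they cross, at $t_*=1/(c+\sqrt{3+c^2})$. So every admissible $\rho$ has $\rho\sigma^2\ge4t_*^2$. Conversely, take $t=t_*$, $\lambda=0$ and $\rho=\gamma/\sigma^2$ with $\gamma>4t_*^2$. As $\sigma\downarrow0$, we have $(\Psi_1,\Psi_2,\Psi_3)\to(4t_*^2,2t_*^2,4t_*^2)$, while the right side of \eqref{adm} tends to $\gamma$.

(c) Put $S=s^2+\sigma^2$ and $\tau=ct$. The right side of \eqref{adm} lies between $\lambda S$ and $(\rho-t^2)S$. Given $\gamma>2/(8-\pi)$, take $\rho=1+\gamma/S$, $\tau=1/2$ and a fixed $\lambda$ with $1/(4\gamma)<\lambda<1-\pi/8$. Then $\max_j\Psi_j=S/(4\gamma)+O(1)$, so $\rho$ is admissible for large $S$. In particular $\rho^*\to1$. Conversely, the inequalities for $\Psi_1$ and $\Psi_2$ show that every admissible $\rho$ satisfies
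\[
(\rho-1)S\ge\frac{\max\{\tau,1-\tau\}^2}{1-\pi\tau^2/(2\rho)}\ge\frac{2\rho}{8\rho-\pi},
\]
since the middle expression decreases for $\tau\le1/2$ and increases for $\tau\ge1/2$.
\end{proof}

\begin{example}
The test problems in \cite[Section 4]{du} all have $A(\omega)=A_0+\omega I$, with $\omega$ uniform on $[0,1]$. Then $\Sigma=I/12$, so Assumption \ref{ass} holds with $s=0$ and $\sigma^2=1/12$, whatever $A_0$ and $b(\omega)$ are. For $\rho=7.5$, $t^2=0.15$ and $\lambda=0$ we have
\[
(\Psi_1,\Psi_2,\Psi_3)\approx(0.6054,\ 0.3178,\ 0.6122),\qquad(\rho-t^2)\sigma^2=0.6125 .
\]
Thus \eqref{adm} holds strictly and $\rho^*<7.5$. Algorithm 1 minimizes the expected residual of every such problem within the factor $7.5$, in every dimension. If the term $\omega I$ is removed, no finite factor is possible unless $\mathrm P=\mathrm{NP}$.
\end{example}

\section{Conclusions}

We have found the approximation threshold of the ERM formulation of stochastic absolute value equations, for every singular value bound and every noise level. Randomness in the matrix acts in two opposite ways. It makes an inapproximable problem approximable within a constant factor, and it makes the polynomially solvable case NP-hard to approximate closely. In both situations, one semidefinite program followed by damped rounding is optimal, up to an arbitrarily small loss in the ratio, unless $\mathrm P=\mathrm{NP}$. The proof uses the fact that the coefficient of $|x|$ is the identity matrix. We do not know the threshold when this coefficient is also random.

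\end{document}
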